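\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dm}{\mathrm{D}_{\max}}

\title{Attaining the Entropy Bound on the Maximum Deviation:\\ Three Passes of Prediction Are Necessary and Sufficient}
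\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum deviation of the error in predicting a stationary sequence with entropy rate $h$ is at least $2^{h-1}$. A single predictor can miss this bound by an infinite margin. We show that the bound is attained exactly if the errors may be predicted again in the opposite direction of time. For every ergodic sequence with a finite logarithmic moment and finite entropy rate, a forward, a backward and a second forward prediction pass leave an error that is white and uniform, with maximum deviation $2^{h-1}$. Further passes cannot do better, and for some sequences two passes are not enough. The error can equally be given any other distribution with entropy $h$ and a finite logarithmic moment, so all the $\mathcal{L}_p$ entropy bounds are attained as well.
\end{abstract}

\section{Introduction}

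When a learning algorithm operates in a physical system, its largest error often matters more than its average error. Information theory gives lower bounds on this quantity that hold for all algorithms. To use such a bound as a benchmark, one needs to know whether it can be reached. In the language of communication, a converse needs a coding theorem.

For linear prediction in mean square, the Kolmogorov--Szeg\"o formula provides both. Entropy bounds for nonlinear prediction go back to Kanter \cite{Kanter} and to Shepp, Slepian and Wyner \cite{SSW}; see also \cite{FangITW}. Fang and Zhu \cite{FangZhu} considered the worst case, and showed that the prediction error of a stationary sequence $\{\x_k\}$ has maximum deviation at least
\begin{equation} \label{bound}
2^{h_\infty(\x)-1},
\end{equation}
where $h_\infty(\x)$ is the differential entropy rate. They later extended the bound to all $\mathcal{L}_p$ norms \cite{FangLp,FangGen}. Equality in \eqref{bound} requires a white uniform error. They called this the ``uniformizing-whitening principle'' and proposed designing algorithms around it.

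These works describe the equality case but do not produce it, and a single predictor usually cannot. Subtracting a prediction only translates the conditional distribution of the next data point, so that distribution has to be uniform to begin with. For a nondeterministic Gaussian sequence, \eqref{bound} is finite while every predictor has infinite maximum deviation. Predicting the errors again from their own past gains nothing, since the result is just another predictor.

In this paper, we allow the errors to be predicted again from their \emph{future}. We call the replacement of a sequence by its prediction errors a \emph{pass}, forward or backward, and we require all signals to have a finite logarithmic moment. The bound \eqref{bound} survives any number of passes. Our main results are the following.
\begin{itemize}
\item For every ergodic sequence with finite entropy rate, three passes attain \eqref{bound} exactly (Theorem~\ref{main}). No smoothness, mixing or Markov property is needed. The final error can be made white with any distribution of the right entropy, even if every pass must predict $m$ steps away.
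\item There is an ergodic sequence for which no two passes attain \eqref{bound} (Theorem~\ref{two}).
\end{itemize}
For Gaussian sequences we also give two explicit passes that attain the spectral bound of \cite{FangZhu}. The backward pass looks ahead, so the results concern recorded data; Subsection~\ref{finite} shows what remains true with a finite delay.

Two other lines of work are close. Rosenblatt's transformation \cite{Rosenblatt} uniformizes and whitens, but it does so by rescaling each data point, and so says nothing about the size of prediction errors. Passes do not rescale. They are stationary counterparts of the volume-preserving layers of normalizing flows \cite{NICE}, which in a fixed dimension cannot even approximate general densities in relative entropy \cite{Draxler}. For ergodic sequences we find that entropy is the only obstruction to reaching white noise, and that the match can be exact. To our knowledge, no achievability theorem of this kind was known.

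The core of the proof is an analogue, for differential entropy, of Sinai's factor theorem \cite{Sinai} and its one-sided form \cite{OW}. We use the Baire category method of Burton and Rothstein (see \cite{BKS,QuasSoo}), a greedy matching in the spirit of \cite{Thorisson,HJMR}, the interval algorithm \cite{HanHoshi}, and the recycling of randomness known as bits-back coding \cite{Townsend}.

Section~2 collects the preliminaries. Section~3 proves the factor theorem, and Section~4 applies it to prediction. Section~5 concludes.

\section{Preliminaries}

Processes are indexed by $\mathbb{Z}$, logarithms have base $2$, and all functions are measurable. We write $\x_{<k}$ for $(\x_{k-1},\x_{k-2},\ldots)$, and similarly $\x_{\le k}$, $\x_{>k}$ and $\x_{i,\ldots,j}$. ``White'' means independent and identically distributed. ``Is a function of'' is meant almost surely. The maximum deviation is $\Dm(\be)=\operatorname{ess\,sup}|\be|$, which agrees with \cite{FangZhu} for zero-mean errors.

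A real random variable $\x$ is \emph{tame} if $\E\log(1+|\x|)<\infty$, and a stationary process is tame if its entries are. A \emph{target density} is the density $\nu$ of a tame variable with finite differential entropy $h(\nu)$.

For an integer $m\ge1$, an \emph{$m$-step forward pass} and an \emph{$m$-step backward pass} map a tame stationary process $\{\x_k\}$ to
\[
\y_k=\x_k-f(\x_{k-m},\x_{k-m-1},\ldots)\qquad\text{and}\qquad \y_k=\x_k-f(\x_{k+m},\x_{k+m+1},\ldots),
\]
respectively. The predictor $f$ is arbitrary, subject to $\{\y_k\}$ being tame. A \emph{pass} means a $1$-step pass; every $m$-step pass is one.

We use the following standard facts \cite{Cover,Gray}. For tame $\x$, the conditional differential entropy is
\[
h(\x|\y)=-\E\log\gamma(\x)-\E\, D\big(P_{\x|\y}\,\big\|\,\gamma\big)\in[-\infty,\infty),
\]
where $\gamma$ is the Cauchy density and $D$ is relative entropy. When it is finite, the conditional density exists and its logarithm at $\x$ is integrable. Further conditioning cannot increase $h(\x|\y)$, and leaves a finite value unchanged only if it leaves the conditional distribution unchanged. A tame stationary process satisfies
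\begin{equation} \label{rate}
h_\infty(\x)=\lim_{n\to\infty}\tfrac1n h(\x_{1,\ldots,n})=h(\x_0|\x_{<0})=h(\x_0|\x_{>0}).
\end{equation}
A discrete variable $\bc$ has finite Shannon entropy $H(\bc)$ if and only if its values can be numbered $1,2,\ldots$ so that the number of $\bc$ is tame. In that case $h(\x)=h(\x|\bc)+H(\bc)-H(\bc|\x)$.

The next lemma lets us obtain a predictor from an entropy estimate.

\begin{lemma} \label{readout}
Let $\z_k=\bb_k+\br_k$, where $\{\bb_k\}$ and $\{\br_k\}$ are tame and jointly stationary. Suppose that $\br_0$ has a target density $\nu$ and is independent of $(\bb_0,\z_{<0})$. If $h_\infty(\z)\le h(\nu)$, then $\bb_0$ is a function of $\z_{<0}$.
\end{lemma}

{\it Proof.}
We have $h(\nu)=h(\z_0|\bb_0,\z_{<0})\le h(\z_0|\z_{<0})\le h(\nu)$. The conditional distribution of $\z_0$ given $\z_{<0}$ is therefore $\nu$ translated by $\bb_0$. Its smallest median determines $\bb_0$.
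\hfill$\square$

\section{Whitening by Translations}

We first reshape a single data point by a randomized translation of finite entropy.

\begin{lemma} \label{translate}
Let $\x$ be tame with $h(\x|\y)>-\infty$, and let $\w$ be uniform on $[0,1)$ and independent of $(\x,\y)$. For every target density $\nu$ there is a discrete function $\ba$ of $(\x,\y,\w)$, with $H(\ba)<\infty$, such that $\x+\ba$ has density $\nu$ and is independent of $\y$.
\end{lemma}

{\it Proof.}
Suppose first that $\nu$ is uniform on $[0,1)$, and identify this interval with the circle. Let $p$ be the conditional density of the fractional part $\x'=\x-\lfloor\x\rfloor$ given $\y$. Since $h(\x'|\y)\ge h(\x|\y)-H(\lfloor\x\rfloor)>-\infty$, we have $\E\int p\ln^+p<\infty$.

Let $\theta_1,\theta_2,\ldots$ be uniform on the circle, independent of each other and of everything else. We move mass from $p$ to the uniform density greedily. Put $f_0=p$, $g_0=1$, and
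\[
\pi_i(t)=\min\{f_{i-1}(t),\,g_{i-1}(t+\theta_i)\},\qquad f_i(t)=f_{i-1}(t)-\pi_i(t),\qquad g_i(t)=g_{i-1}(t)-\pi_i(t-\theta_i).
\]
The unmoved mass is $M_i=\int f_i=\int g_i$. Fix $R\ge1$ and put $\psi_R=\int(p-R)^+$. Since $0\le f_i\le p$, we have $f_i\le R\min\{f_i,1\}+(p-R)^+$. Since $0\le g_i\le1$, the average of $M_i-M_{i+1}$ over $\theta_{i+1}$ is
\[
\iint\min\{f_i(t),g_i(t')\}\,\mathrm{d}t\,\mathrm{d}t'\ \ge\ M_i\int\min\{f_i,1\}\ \ge\ \frac{[(M_i-\psi_R)^+]^2}{R}.
\]
By Jensen's inequality, $v_i=\E(M_i-\psi_R)$ satisfies $v_{i+1}\le v_i-(v_i^+)^2/R$. As long as $v_{i+1}>0$, this gives $1/v_{i+1}\ge1/v_i+1/R$. Hence $v_i\le R/i$ for $i\ge 1$. Taking $R=\sqrt i$ and summing,
\[
\sum_{i\ge1}\frac{\E M_i}{i}\le\sum_{i\ge1}i^{-3/2}+\E\int p\,(1+2\ln^+p)<\infty .
\]
Fix a realization of $(\theta_i)$ for which the sum on the left, now averaged over $\y$ only, is finite. Then $M_i\downarrow0$ almost surely, so $\sum_i\pi_i(t)=p(t)$ and $\sum_i\pi_i(t-\theta_i)=1$ for almost all $t$.

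Use $\w$ to draw an index $\bi$, equal to $i$ with probability $\pi_i(\x')/p(\x')$. The fractional part $\bu$ of $\x'+\theta_{\bi}$ is then uniform given $\y$. Moreover,
\[
\E\ln\bi\le\sum_{i\ge 1}\frac{\PP(\bi>i)}{i}=\sum_{i\ge1}\frac{\E M_i}{i}<\infty.
\]
The difference $\bu-\x$ is determined by $\bi$, $\lfloor\x\rfloor$ and one carry bit, so it has finite entropy.

For a general $\nu$, apply the case just proved to a variable $\br'$ with density $\nu$ and no conditioning. This gives a uniform $\bu'$ with $H(\br'-\bu')<\infty$. Using an independent part of $\w$, draw $\br$ given $\bu$ from the conditional distribution of $\br'$ given $\bu'$. Then $\ba=(\br-\bu)+(\bu-\x)$ is as required.
\hfill$\square$

For a single data point the randomization cannot be removed in general. For an ergodic sequence it can, provided that the entropies match.

\begin{theorem} \label{factor}
Let $\{\x_k\}$ be tame, stationary and ergodic, and let $\nu$ be a target density with $h(\nu)=h_\infty(\x)$. Then there is a discrete process $\ba_k=A\big((\x_{k+j})_{j\in\mathbb{Z}}\big)$ with $H(\ba_0)<\infty$ such that, for every $k$,
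\begin{equation} \label{white}
\br_k=\x_k+\ba_k\ \text{ has density $\nu$ and is independent of }(\x_{<k},\ba_{<k}).
\end{equation}
\end{theorem}

{\it Proof.}
We show that a generic randomized solution of \eqref{white} is in fact deterministic.

\emph{Step 1: the space of randomized solutions.}
Let $\bbeta_k$ be $1$ if $\x_k$ exceeds the smallest median of its conditional distribution given $\x_{<k}$, and $0$ otherwise. This is a fair bit independent of $\x_{<k}$, and $h(\x_k|\x_{<k},\bbeta_k)=h_\infty(\x)-1$. Let $\{\w_k\}$ be white, uniform on $[0,1)$ and independent of $\{\x_k\}$.

Apply Lemma~\ref{translate} with $\y=(\x_{<k},\bbeta_k)$. It gives a time-invariant function $\ba_k^\circ$ of $(\x_{\le k},\w_k)$ with values in a countable set $\Theta$. Since $(\bbeta_{>k},\w_{<k})$ is independent of $(\x_{\le k},\w_k)$,
\begin{equation} \label{base}
\x_k+\ba_k^\circ\ \text{ has density $\nu$ and is independent of }(\x_{<k},\bbeta_{\ge k},\w_{<k}).
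\end{equation}
Number the elements of $\Theta$ so that the number of $\ba_0^\circ$ is tame. Let $\ell(\theta)$ be one plus the logarithm of the number of $\theta$.

Let $\mathcal J$ be the set of stationary distributions $\lambda$ of processes $\{(\x_k,\ba_k)\}$ in $\mathbb{R}\times\Theta$ such that $\{\x_k\}$ has the given distribution, $\E_\lambda\ell(\ba_0)<\infty$, and \eqref{white} holds. By \eqref{base}, $\mathcal J$ is nonempty. Let $\lambda_l$ be the marginal of $\lambda$ on the times $-l,\ldots,l$, and put
\[
\rho(\lambda,\lambda')=\sum_{l\ge1}2^{-l}\|\lambda_l-\lambda_l'\|_{\mathrm{TV}}+\sum_{\theta\in\Theta}\ell(\theta)\,\big|\lambda(\ba_0=\theta)-\lambda'(\ba_0=\theta)\big|.
\]
This metric is complete. Indeed, along a Cauchy sequence the marginals converge in total variation to a consistent stationary family, and the distribution of $\ba_0$ converges in the weighted norm. Property \eqref{white} passes to the limit because it can be checked on finite windows.

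Let $\mathcal U_\varepsilon$ be the set of $\lambda\in\mathcal J$ under which some function of finitely many $\x_k$ differs from $\ba_0$ with probability less than $\varepsilon$. This set is open. If it is dense for every $\varepsilon>0$, then Baire's theorem gives a $\lambda\in\bigcap_n\mathcal U_{1/n}$. Under this $\lambda$, $\ba_0$ is a function of $\{\x_k\}$, which proves the theorem.

It remains to prove density. Fix $\lambda\in\mathcal J$, a small $\delta>0$ and a large block length $N$.

\emph{Step 2: one block.}
We define a map that takes $\x_{\le N}$ and a seed $\bs\in[0,1)$, and returns a word $\ba_{1,\ldots,N}$ and a new seed $\bs'$.

Split $[0,1)$ into intervals $I(u)$, $u\in\Theta^N$, of lengths $\lambda(\ba_{1,\ldots,N}=u\,|\,\x_{\le N})$. The returned word is the one whose interval contains $\bs$. Put $\br_k=\x_k+\ba_k$ and $\mathcal F_k=\sigma(\x_{\le k},\ba_{1,\ldots,k})$. Thus $\mathcal F_0=\sigma(\x_{\le0})$, and $\mathcal F_k$ is generated by $\mathcal F_{k-1}$, $\br_k$ and $\ba_k$.

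Let $q_k$ be the conditional distribution under $\lambda$ of $\ba_k$ given $(\mathcal F_{k-1},\br_k)$. Starting from $I_0'=[0,1)$, split $I_{k-1}'$ into subintervals in the proportions $q_k(\theta)$, $\theta\in\Theta$, and let $I_k'$ be the one labelled $\ba_k$. The new seed $\bs'$ is the image of $\bs$ under the increasing affine map from $I(\ba_{1,\ldots,N})$ onto $I_N'$.

Suppose that $\bs$ is uniform and independent of $\x_{\le N}$. We claim that:
\begin{itemize}
\item[(i)] $(\x_{\le N},\ba_{1,\ldots,N})$ has the same distribution as under $\lambda$;
\item[(ii)] $\bs'$ is uniform and independent of $\x_{\le0}$;
\item[(iii)] for $1\le k\le N$, $\br_k$ has density $\nu$ and is independent of $(\mathcal F_{k-1},\bs')$;
\item[(iv)] the affine map has slope $\prod_{k=1}^Np_k/\nu(\br_k)$, where $p_k$ is the conditional density of $\x_k$ given $\x_{<k}$, evaluated at $\x_k$.
\end{itemize}

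Claim (i) holds by construction. Given $\mathcal F_N$, the seed $\bs'$ is uniform on $I_N'$. If it is uniform on $I_k'$ given $\mathcal F_k$, then averaging over $\ba_k$ shows that it is uniform on $I_{k-1}'$ given $(\mathcal F_{k-1},\br_k)$. The interval $I'_{k-1}$ is $\mathcal F_{k-1}$-measurable. Hence, given $\mathcal F_{k-1}$, the seed $\bs'$ is uniform on $I_{k-1}'$ and independent of $\br_k$. Downward induction gives (ii) and, together with \eqref{white} for $\lambda$, also (iii).

For (iv), factor the conditional density of $(\x_{1,\ldots,N},\ba_{1,\ldots,N})$ given $\x_{\le0}$ in two ways. Translations preserve Lebesgue measure, so almost surely
\[
|I(\ba_{1,\ldots,N})|\prod_{k=1}^Np_k=\prod_{k=1}^N\nu(\br_k)\,q_k(\ba_k)=|I_N'|\prod_{k=1}^N\nu(\br_k).
\]

\emph{Step 3: a chain of blocks needs few random bits.}
For $1\le j\le J$, let block $j$ consist of the times $(j-1)N+1,\ldots,jN$. Take a uniform seed $\bs_J$ independent of $\x_{\le JN}$. For $j=J,J-1,\ldots,1$, apply Step~2 in block $j$ with seed $\bs_j$, and call the new seed $\bs_{j-1}$. By (ii), each $\bs_j$ is uniform and independent of $\x_{\le jN}$, so (i)--(iv) hold in every block. The words of the blocks before block $j$ are functions of $(\x_{\le(j-1)N},\bs_{j-1})$. Thus (iii) gives
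\begin{equation} \label{chain}
\br_k\ \text{ has density $\nu$ and is independent of }(\x_{<k},\ba_{1,\ldots,k-1}),\qquad1\le k\le JN.
\end{equation}
In particular, $\br_1,\ldots,\br_{JN}$ are independent.

Let $\kappa_j$ be the product of the slopes in the blocks after block $j$. By (iv),
\[
\log\kappa_j=\sum_{k=jN+1}^{JN}\big[\log p_k-\log\nu(\br_k)\big].
\]
The two terms have the same mean, $-h_\infty(\x)=-h(\nu)$. By the ergodic theorem for the first and the law of large numbers for the second, $\max_j|\log\kappa_j|/J\to0$ in probability as $J\to\infty$.

Let $d_j$ be the distance from $\bs_j$ to the nearer endpoint of the interval $I(u)$ containing it. The $d_j$ have a common distribution that does not depend on $J$, and
\[
\E(-\log d_j)=H_\lambda(\ba_{1,\ldots,N}|\x_{\le N})+\log(2\mathrm{e})<\infty .
\]
By the union bound, $\max_j(-\log d_j)/J\to0$ in probability.

Put $L=\lceil\delta J\rceil$. With probability tending to one, $2^{-L}\kappa_j<d_j$ for all $j$. On this event, moving $\bs_J$ by at most $2^{-L}$ changes none of the words: by downward induction, $\bs_j$ moves by at most $2^{-L}\kappa_j$ and stays in its interval.

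\emph{Step 4: taking those bits from the data.}
Define a \emph{column} of length $n=JN+L$ as follows. At the times $1,\ldots,JN$, run Step~3 with
\[
\bs_J=\sum_{i=1}^L2^{-i}\bbeta_{JN+i}+2^{-L}\w_1,
\]
which is uniform and independent of $\x_{\le JN}$. At the last $L$ times, put $\ba_k=\ba_k^\circ$. Let $F$ be the event that replacing $\w_1$ by $0$ changes $\ba_{1,\ldots,JN}$. Fix $J$ so large that $\PP(F)\le\delta$ and $L/n\le2\delta$.

For an event $B$, write $B_t$ for its shift to time $t$. The process $\{\x_k\}$ is aperiodic, since $\{\bbeta_k\}$ is a factor of it. Rokhlin's lemma \cite{Shields} therefore gives an event $B$, determined by $\{\x_k\}$, such that $B_0,\ldots,B_{n-1}$ are disjoint and $n\PP(B)>1-\delta$.

We may assume that $B\in\sigma(\x_{\le0})$. To see this, approximate $B$ closely by an event $C$ depending on finitely many coordinates, replace $C$ by $C\setminus\bigcup_{0<t<n}C_t$, and shift the result into the past. The events $B_0,B_{-1},\ldots,B_{1-n}$ are then disjoint, and each has all the properties above. Replacing $B$ by one of them, we may also assume that $\PP(B\cap F)\le\delta/n$.

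Whenever $B_t$ occurs, place a column at the times $t+1,\ldots,t+n$. At all remaining times put $\ba_k=\ba_k^\circ$. Let $\lambda'$ be the distribution of the resulting stationary process.

We check \eqref{white} for $\lambda'$. The position of a time $k$ in its column, or the fact that it lies in none, is determined by $\x_{<k}$. There are two cases.
\begin{itemize}
\item Suppose that $k$ lies in a block of the column starting at $t+1$. Then $\ba_{\le t}$ is a function of $(\x_{\le t},\w_{\le t})$, and $\w_{\le t}$ is independent of all the variables used in this column. So \eqref{chain} applies.
\item Suppose that $k$ lies in no block. Then $\ba_k=\ba_k^\circ$, and $\ba_{<k}$ is a function of $(\x_{<k},\bbeta_{\ge k},\w_{<k})$. So \eqref{base} applies.
\end{itemize}

Finally, let $G_l$ be the event that the times $-l,\ldots,l$ lie in a single block. Then $\PP(G_l^c)\le3\delta+2l/N$. This event is a disjoint union of events $B_t$, each determined by the data before the block in question. By (i), $\lambda$ and $\lambda'$ restricted to $G_l$ have the same marginal on $-l,\ldots,l$. Hence
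\[
\rho(\lambda,\lambda')\le3\delta+\frac4N+\E_\lambda\big[\ell(\ba_0);G_0^c\big]+\E\big[\ell(\ba_0^\circ);G_0^c\big].
\]
Thus $\lambda'\in\mathcal J$. Since $\ell(\ba_0)$ and $\ell(\ba_0^\circ)$ are integrable and $\PP(G_0^c)\le3\delta$, the right side tends to zero as $\delta\to0$ and $N\to\infty$.

Under $\lambda'$, $\ba_0$ agrees with a function of $\{\x_k\}$ except with probability at most $\PP(G_0^c)+n\PP(B\cap F)\le4\delta$. That function is discrete, so it can be approximated by functions of finitely many coordinates. Hence $\lambda'\in\mathcal U_\varepsilon$ when $4\delta<\varepsilon$, and $\mathcal U_\varepsilon$ is dense.
\hfill$\square$

The equality of entropies is used only in Step~3. It ensures that a block returns, on average, as much randomness as it consumes.

\section{Attaining the Bounds for Prediction}

We first note that the argument of \cite{FangZhu} applies to any number of passes.

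\begin{proposition} \label{converse}
Let $\{\x_k\}$ be tame and stationary with finite entropy rate, and let $\{\be_k\}$ be obtained from it by finitely many passes. Then $h(\be_0)\ge h_\infty(\x)$ and
\begin{equation} \label{lower}
\Dm(\be_0)\ge2^{h_\infty(\x)-1}.
\end{equation}
If equality holds in \eqref{lower}, then $\{\be_k\}$ is white and uniform on an interval of length $2^{h_\infty(\x)}$. If moreover the last pass is forward with input $\{\y_k\}$, then $\be_k$ is independent of $\y_{<k}$.
\end{proposition}

{\it Proof.}
For a forward pass from $\{\y_k\}$ to $\{\z_k\}$, the past $\z_{<0}$ is a function of $\y_{<0}$. Thus
\[
h_\infty(\z)=h(\z_0|\z_{<0})\ge h(\z_0|\y_{<0})=h(\y_0|\y_{<0})=h_\infty(\y).
\]
By \eqref{rate}, the same conclusion holds for a backward pass. Hence $\log(2\Dm(\be_0))\ge h(\be_0)\ge h_\infty(\be)\ge h_\infty(\x)$. The remaining assertions are the equality cases of these inequalities.
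\hfill$\square$

The translation $\ba_k$ of Theorem~\ref{factor} is not a prediction, since it depends on the whole sequence, including $\x_k$. We now carry it out by three passes. The first writes a description of $\ba_k$ into later data points. The second reads the description and adds $\ba_k$. The third erases the description.

\begin{theorem} \label{main}
Let $\{\x_k\}$ be tame, stationary and ergodic, let $\nu$ be a target density with $h(\nu)=h_\infty(\x)$, and let $m\ge1$. Then there are three $m$-step passes
\[
\y_k=\x_k-f_1(\x_{\le k-m}),\qquad\z_k=\y_k-f_2(\y_{\ge k+m}),\qquad\be_k=\z_k-f_3(\z_{\le k-m})
\]
such that $\be_k$ has density $\nu$ and is independent of $\z_{<k}$. In particular, $\{\be_k\}$ is white. Moreover, $\{\x_k\}$ is a function of $\{\z_k\}$.
\end{theorem}

{\it Proof.}
Take $\ba_k$ and $\br_k$ from Theorem~\ref{factor}. Number the values of $\ba_k$ so that its number $\bi_k$ is tame.

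\emph{First pass.}
Put $\bi_k^{(0)}=1$. For $n\ge1$, choose a time-invariant function $\bi_k^{(n)}$ of a finite window $\x_{k-l_n,\ldots,k+l_n}$, with positive integer values, such that
\begin{equation} \label{approx}
\E\big[n+1+\log\bi_0+\log\bi_0^{(n)}\,;\ \bi_0^{(n)}\ne\bi_0\big]\le2^{-n}.
\end{equation}
To do so, first choose $M$ with $\E[n+1+2\log\bi_0;\,\bi_0>M]\le2^{-n-1}$. Then approximate $\min\{\bi_0,M\}$ by a finite-window function with values in $\{1,\ldots,M\}$. By \eqref{approx}, almost surely $\bi_k^{(n)}=\bi_k$ for all large $n$.

If $\bi_0^{(n)}\ne\bi_0^{(n-1)}$, then either $\bi_0^{(n)}\ne\bi_0$ or $\bi_0^{(n)}=\bi_0\ne\bi_0^{(n-1)}$. So \eqref{approx} also gives
\begin{equation} \label{length}
\sum_{n\ge1}\E\big[n+\log\bi_0^{(n)}\,;\ \bi_0^{(n)}\ne\bi_0^{(n-1)}\big]<\infty .
\end{equation}

The message at time $k$ consists of $\lfloor\x_{k-m}\rfloor$ and the list of all pairs
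\[
\big(n,\bi_j^{(n)}\big)\qquad\text{with}\quad n\ge1,\quad j=k-m-l_n,\quad\bi_j^{(n)}\ne\bi_j^{(n-1)}.
\]
Write the message as a string over a finite alphabet, with integers in binary. By \eqref{length} and the tameness of $\x_0$, the string has finite expected length. Reading its letters as nonzero digits encodes it injectively as a tame positive integer $\bmu_k$.

By construction, $\bmu_k$ is a function of $\x_{\le k-m}$. Also $\ba_j$ is a function of $\bmu_{\ge j+m}$: the number $\bi_j$ is the value reported for $j$ with the largest $n$, or $1$ if none is reported.

Choose a positive integer $K$ with $\PP(|\x_0|\ge K/2)<1/(2m)$. The first pass is
\[
\y_k=\x_k+K\bmu_k .
\]

\emph{Second pass.}
We claim that $\bmu_k$ is a function of $\y_{\ge k}$. The message $\bmu_{j+m}$ contains $\lfloor\x_j\rfloor$, and so determines
\[
\bmu_j=\big(\lfloor\y_j\rfloor-\lfloor\x_j\rfloor\big)/K
\]
once $\y_j$ is known. For each $i\ge1$, guess $\bmu_{k+im}$ by rounding $\y_{k+im}/K$ to the nearest integer. Run the recursion $i$ times to obtain a guess for $\bmu_k$, returning $0$ if some step meets an invalid message.

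The $i$th guess is correct whenever $|\x_{k+im}|<K/2$. By the ergodic theorem, the other indices $i$ have upper density at most $m\,\PP(|\x_0|\ge K/2)<1/2$. Thus $\bmu_k$ is the unique value guessed with lower density greater than $1/2$, which proves the claim.

It follows that $\ba_k$ is a function of $\y_{\ge k+m}$. The second pass is
\[
\z_k=\y_k+\ba_k=K\bmu_k+\br_k .
\]
Both $\{\y_k\}$ and $\{\z_k\}$ are tame.

\emph{Third pass.}
The difference $\bc_k=\z_k-\x_k=K\bmu_k+\ba_k$ has finite entropy. Therefore
\begin{align*}
h(\z_{1,\ldots,n})&\le h(\z_{1,\ldots,n}|\bc_{1,\ldots,n})+H(\bc_{1,\ldots,n})=h(\x_{1,\ldots,n}|\bc_{1,\ldots,n})+H(\bc_{1,\ldots,n})\\
&=h(\x_{1,\ldots,n})+H(\bc_{1,\ldots,n}|\x_{1,\ldots,n})\\
&\le h(\x_{1,\ldots,n})+2lH(\bc_0)+nH(\bc_0|\x_{-l,\ldots,l})
\end{align*}
for every $l$. Since $\bc_0$ is a function of $\{\x_k\}$, we have $H(\bc_0|\x_{-l,\ldots,l})\to0$ as $l\to\infty$. Hence $h_\infty(\z)\le h_\infty(\x)=h(\nu)$.

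The pair $(\bmu_k,\z_{<k})$ is a function of $(\x_{<k},\ba_{<k})$, so by \eqref{white} it is independent of $\br_k$. Lemma~\ref{readout} now shows that $\bmu_k$ is a function of $\z_{<k}$.

Consequently each $\z_j$ is a function of $(\z_{<j},\br_j)$, and $\bmu_k$ is a function of $\z_{\le k-m}$ and $\br_{k-m+1,\ldots,k-1}$. The latter vector is independent of $(\bmu_k,\z_{\le k-m})$, again by \eqref{white}. Freezing it at a typical value shows that $\bmu_k$ is a function of $\z_{\le k-m}$ alone. The third pass is
\[
\be_k=\z_k-K\bmu_k=\br_k.
\]
Finally, $\{\z_k\}$ determines $\{\bmu_k\}$, hence $\{\ba_k\}$, hence $\{\x_k\}$.
\hfill$\square$

The generic bounds of \cite{FangZhu,FangLp} thus become formulae.

\begin{corollary} \label{formula}
Let $\{\x_k\}$ be tame, stationary and ergodic with finite entropy rate. Then
\[
\min\Dm(\be_0)=2^{h_\infty(\x)-1},\qquad
\min\big(\E|\be_0|^p\big)^{1/p}=\frac{2^{h_\infty(\x)}}{2\,\Gamma(1+1/p)\,(p\mathrm{e})^{1/p}}\quad(1\le p<\infty),
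\]
where the minima are over all finite cascades of passes. For every $m$, each minimum is attained by three $m$-step passes.
\end{corollary}

{\it Proof.}
For the first formula, combine \eqref{lower} with Theorem~\ref{main} for the centered uniform density on an interval of length $2^{h_\infty(\x)}$. For the second, recall that under $\E|\be_0|^p=t^p$ the largest entropy is $\log[2\Gamma(1+1/p)(p\mathrm{e})^{1/p}t]$, attained by the density proportional to $\exp(-|x|^p/(pt^p))$ \cite{Cover}. The lower bound follows from $h(\be_0)\ge h_\infty(\x)$, and Theorem~\ref{main} attains it with this density.
\hfill$\square$

For a single predictor, the bound in \cite{FangZhu} can grow with the prediction step $m$. Corollary~\ref{formula} shows that this penalty disappears after three passes.

\subsection{Two passes do not suffice}

\begin{theorem} \label{two}
There is a tame, stationary and ergodic process with finite entropy rate for which no cascade of at most two passes gives equality in \eqref{lower}.
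\end{theorem}

{\it Proof.}
The process occasionally describes its own future, or its own past, by the distance between two very large pulses. A pass cannot remove the pulses, and a tame output cannot contain enough false pulses to hide them.

\emph{The process.}
For $j\ge1$ put
\[
W_j=2^{j^2},\qquad\varepsilon_j=\frac1{100\,W_j^2},\qquad\Lambda_j=2^{\lceil1/(j^2\varepsilon_j)\rceil}.
\]
Let $\{\w_k\}$ be white and uniform on $[0,1)$. From each $\w_k$, generate by a fixed rule a uniform $\bu_k\in[0,1)$ and an independent integer $\btau_k$, with $\PP(\btau_k=j)=\PP(\btau_k=-j)=\varepsilon_j$ for $j\ge 1$. When $|\btau_k|=j\ge1$, generate also two heights that are uniform on $\{1,\ldots,\Lambda_j^2\}$ and independent of each other and of $\bu_k$.

If $\btau_k=j>0$, then site $k$ \emph{reads} the sites $k+1,\ldots,k+j$. It encodes the first $j$ binary digits of each of $\w_{k+1},\ldots,\w_{k+j}$ as an integer $\alpha\in\{1,\ldots,W_j\}$. It then deposits one height at $k$ and the other at $k-\alpha$. If $\btau_k=-j$, site $k$ does the same with time reversed. Let $\x_k$ be $\bu_k$ plus the sum of the heights deposited at $k$.

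By stationarity, the expected sum of $\log(1+\text{height})$ over the deposits received by a site equals that over the deposits it makes. This is at most $\sum_j4\varepsilon_j\log(1+\Lambda_j^2)<\infty$. So $\{\x_k\}$ is well defined and tame. It is ergodic, being a factor of a white process, and its distribution is invariant under time reversal. Its fractional parts are white and uniform, so the density of $\x_{1,\ldots,n}$ is at most $1$. Hence $h=h_\infty(\x)$ is nonnegative and finite.

\emph{A consequence of equality.}
Two passes in the same direction compose to one, and the identity is a pass. By time symmetry, it suffices to rule out a backward pass $\y_k=\x_k-f(\x_{>k})$ followed by a forward pass.

Suppose that such a pair gives equality. By Proposition~\ref{converse}, the conditional distribution of $\y_k$ given $\y_{<k}$ is uniform on an interval of length $2^h$. Let $\bb_k$ be the first binary digit of the fractional part of $2^{-h}\y_k$. Then $\bb_1,\bb_2,\ldots$ are independent fair bits, independent of $\y_{\le0}$. They are also functions of $\x_{>0}$. With $C=\E\log(1+|\y_0|)$, Markov's inequality gives
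\begin{equation} \label{rare}
\PP(|\y_0|>\Lambda_j)\le Cj^2\varepsilon_j .
\end{equation}

\emph{Three estimates.}
Write $\PP_j$ and $\E_j$ for conditioning on $\btau_0=j$. Let $\alpha_j$ be the integer that encodes $\w_1,\ldots,\w_j$ as above, and let
\[
\mathcal S_j=\{1\le i\le W_j:\ |\y_{-i}|>\Lambda_j\}.
\]
Let $Q$ be the event that no site reads site $0$. It does not depend on $\w_0$, and $\PP(Q^c)\le\sum_j2j\varepsilon_j<0.01$. On $Q$, the variable $\w_0$ affects the process only through $\bu_0$ and the deposits made by site $0$.

First, on $Q\cap\{\btau_0=j\}$, each of the two heights affects only the data point $\x_k$ where it is deposited. Given all the other generated variables, $\y_k$ is that height plus a constant. Thus
\begin{equation} \label{pulses}
\PP_j\big(|\y_0|>\Lambda_j,\ \alpha_j\in\mathcal S_j\big)\ge0.99-\frac{2(2\Lambda_j+1)}{\Lambda_j^2}.
\end{equation}

Second, let $Z$ count the $i\in\{1,\ldots,W_j\}$ with $\btau_i=j$. By stationarity and \eqref{rare},
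\begin{equation} \label{list}
\varepsilon_j\,\E_j|\mathcal S_j|=\E\big[Z;\,|\y_0|>\Lambda_j\big]\le\PP(|\y_0|>\Lambda_j)+\E[Z(Z-1)]\le(Cj^2+1)\,\varepsilon_j .
\end{equation}

Third, $\bb_k$ is a time-invariant function of $\{\w_k\}$. It can therefore be guessed from the first $l$ digits of $\w_{k-l},\ldots,\w_{k+l}$ with error probability tending to zero as $l\to\infty$. So there are maps $\phi_j:\{1,\ldots,W_j\}\to\{0,1\}^j$ such that the Hamming distance $d_H(\bb_{1,\ldots,j},\phi_j(\alpha_j))$ has expectation $o(j)$.

Now replace $\w_0$ by an independent copy conditioned on $\btau_0=j$. This leaves $\alpha_j$ unchanged. If $Q$ occurs and the original $\btau_0$ is nonnegative, it also leaves $\x_{>0}$ unchanged, and hence $\bb_{1,\ldots,j}$. That event has probability at least $0.98$, so
\begin{equation} \label{guess}
\PP_j\big(d_H(\bb_{1,\ldots,j},\phi_j(\alpha_j))\le j/4\big)\ge0.98-o(1).
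\end{equation}

\emph{The contradiction.}
Let $A_j$ be the event that $|\y_0|>\Lambda_j$, that $|\mathcal S_j|\le j^3$, and that $d_H(\bb_{1,\ldots,j},\phi_j(i))\le j/4$ for some $i\in\mathcal S_j$. By \eqref{pulses}--\eqref{guess}, $\PP(A_j)\ge\varepsilon_j/2$ for large $j$.

On the other hand, $\y_0$ and $\mathcal S_j$ are functions of $\y_{\le0}$, which is independent of the fair bits $\bb_{1,\ldots,j}$. Hoeffding's inequality, the union bound and \eqref{rare} give
\[
\PP(A_j)\le Cj^2\varepsilon_j\cdot j^3\,\mathrm{e}^{-j/8}.
\]
The two estimates are incompatible for large $j$.
\hfill$\square$

\subsection{Prediction of Gaussian sequences}

For Gaussian sequences two passes do suffice, and the first has a closed form. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{proposition} \label{gauss}
Let $\{\x_k\}$ be a zero-mean stationary Gaussian process with power spectrum $S_{\x}(\omega)$, and suppose that
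\[
\sigma^2=2^{\frac1{2\pi}\int_{-\pi}^{\pi}\log S_{\x}(\omega)\,\mathrm{d}\omega}>0.
\]
Put $\w_k=\x_k-\E(\x_k|\x_{>k})$, and consider the backward pass
\[
\y_k=\w_k+\sigma\sqrt{2\pi\mathrm{e}}\,\big[\Phi(\w_{k+1}/\sigma)-\tfrac12\big].
\]
Then $\w_k$ is a function of $\y_{<k}$. The forward pass $\be_k=\y_k-\w_k$ gives a white uniform error with
\[
\Dm(\be_k)=2^{\frac1{2\pi}\int_{-\pi}^{\pi}\log\sqrt{\frac{\pi\mathrm{e}}2S_{\x}(\omega)}\,\mathrm{d}\omega}=2^{h_\infty(\x)-1}.
\]
\end{proposition}

{\it Proof.}
By the Kolmogorov--Szeg\"o formula, $\{\w_k\}$ is white Gaussian with variance $\sigma^2$. Scale so that $\sigma=1$, and put $c=\sqrt{2\pi\mathrm{e}}$. The variable $\y_k-\w_k$ is uniform on $[-c/2,c/2]$ and independent of $(\w_k,\y_{<k})$. By Lemma~\ref{readout}, it suffices to prove that $h_\infty(\y)\le\log c$.

Define $w_{n+1}(t)=t$ and $w_k(t)=\y_k-c[\Phi(w_{k+1}(t))-\frac12]$ for $k=n,\ldots,1$. The map $\w_{1,\ldots,n+1}\mapsto(\y_{1,\ldots,n},\w_{n+1})$ is a volume-preserving bijection. So the density of $\y_{1,\ldots,n}$ at its observed value is
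\[
q=\int\prod_{k=1}^{n+1}\varphi(w_k(t))\,\mathrm{d}t .
\]

Fix $\varepsilon>0$. We have $\E|\w_k|<1$ and $\E\log(c\varphi(\w_k))=0$. Hence, with probability tending to one,
\[
\sum_{k=1}^{n+1}|\w_k|\le n\qquad\text{and}\qquad\max_{1\le i\le n+1}\Big|\sum_{k=i}^{n+1}\log(c\varphi(\w_k))\Big|\le\varepsilon n .
\]
Suppose that this event occurs, that $n$ is large, and that $|t-\w_{n+1}|\le2^{-2\varepsilon n}$. Since $\varphi(w+d)=\varphi(w)\mathrm{e}^{-wd-d^2/2}$, downward induction gives
\[
|w_k(t)-\w_k|\le2^{-2\varepsilon n}\prod_{i=k+1}^{n+1}c\varphi(\w_i)\,\mathrm{e}^{|\w_i|/n}\le\mathrm{e}\,2^{-\varepsilon n}\le\frac1n .
\]
For such $t$ the integrand is at least $\mathrm{e}^{-2}\prod_k\varphi(\w_k)$. Therefore $q\ge\mathrm{e}^{-2}c^{-n-1}2^{-3\varepsilon n}$.

Thus, except with probability $\delta_n\to0$, the vector $\y_{1,\ldots,n}$ lies in a set of volume at most $V=\mathrm{e}^2c^{n+1}2^{3\varepsilon n}$. Condition on whether it lies in this set, and use the Gaussian maximum-entropy bound on the complement. This gives
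\[
h(\y_{1,\ldots,n})\le1+\log V+\frac{n\delta_n}2\log\frac{2\pi\mathrm{e}\,\E\y_0^2}{\delta_n}.
\]
Hence $h_\infty(\y)\le\log c+3\varepsilon$ for every $\varepsilon>0$.
\hfill$\square$

\subsection{Finite memory and finite delay} \label{finite}

The passes above use infinitely many data points. For a guarantee with probability one, this cannot be avoided in general. On a finite window, a pass with finite memory is a triangular volume-preserving bijection followed by a projection. So it preserves the property that all finite-dimensional densities are positive almost everywhere. For the Gaussian input of Proposition~\ref{gauss}, every finite cascade of such passes therefore has infinite maximum deviation.

If an arbitrarily small probability of exceeding the bound is allowed, finite memory is enough. The cascade can then run in real time with a fixed delay.

\begin{corollary}
Let $\{\x_k\}$ be as in Corollary~\ref{formula} and let $\varepsilon>0$. There are three passes, each with a predictor depending on finitely many data points, whose output $\{\be_k'\}$ satisfies
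\[
\PP\big(|\be_k'|>2^{h_\infty(\x)-1}\big)\le\varepsilon .
\]
\end{corollary}

{\it Proof.}
Take the passes of Theorem~\ref{main} for the centered uniform density. Their predictors are discrete, so each agrees with a bounded finite-window function outside an event of arbitrarily small probability. Approximate $f_3$ with error probability $\varepsilon/3$. The resulting output at time $k$ uses finitely many $\z_j$. Approximate $f_2$ so well that none of these changes, except with probability $\varepsilon/3$. Then do the same for $f_1$. This gives $\PP(\be_k'\ne\be_k)\le\varepsilon$.
\hfill$\square$

\section{Conclusion}

We have shown that the entropy bound on the maximum deviation is the exact limit of iterated prediction. Every tame ergodic sequence with finite entropy rate can be uniformized and whitened by three passes, and three is the least number that works for all such sequences. The general construction depends on the distribution of the data and is obtained by a category argument. It remains open how to learn such passes from data, and how much delay a given probability of exceeding the bound requires.

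\begin{thebibliography}{99}

\bibitem{Kanter} M.~Kanter, ``Lower bounds for nonlinear prediction error in moving average processes,'' \emph{Ann. Probab.}, vol.~7, pp.~128--138, 1979.

\bibitem{SSW} L.~A. Shepp, D.~Slepian, and A.~D. Wyner, ``On prediction of moving-average processes,'' \emph{Bell Syst. Tech. J.}, vol.~59, 1980.

\bibitem{FangITW} S.~Fang, M.~Skoglund, K.~H. Johansson, H.~Ishii, and Q.~Zhu, ``Generic variance bounds on estimation and prediction errors in time series analysis: An entropy perspective,'' arXiv:1904.04765, 2019.

\bibitem{FangZhu} S.~Fang and Q.~Zhu, ``Generic bounds on the maximum deviations in sequential prediction: An information-theoretic analysis,'' arXiv:1910.06742, 2019.

\bibitem{FangLp} S.~Fang and Q.~Zhu, ``Fundamental limitations in sequential prediction and recursive algorithms: $\mathcal{L}_p$ bounds via an entropic analysis,'' arXiv:1912.02628, 2019.

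\bibitem{FangGen} S.~Fang and Q.~Zhu, ``Fundamental limits of prediction, generalization, and recursion: An entropic-innovations perspective,'' arXiv:2001.03813, 2020.

\bibitem{Rosenblatt} M.~Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{Ann. Math. Statist.}, vol.~23, 1952.

\bibitem{NICE} L.~Dinh, D.~Krueger, and Y.~Bengio, ``NICE: Non-linear independent components estimation,'' arXiv:1410.8516, 2014.

\bibitem{Draxler} F.~Draxler, S.~Wahl, C.~Schn\"orr, and U.~K\"othe, ``On the universality of volume-preserving and coupling-based normalizing flows,'' in \emph{Proc. ICML}, 2024, arXiv:2402.06578.

\bibitem{Sinai} Ya.~G. Sinai, ``On a weak isomorphism of transformations with invariant measure,'' \emph{Mat. Sb.}, vol.~63, 1964.

\bibitem{OW} D.~S. Ornstein and B.~Weiss, ``Unilateral codings of Bernoulli systems,'' \emph{Israel J. Math.}, vol.~21, 1975.

\bibitem{BKS} R.~Burton, M.~Keane, and J.~Serafin, ``Residuality of dynamical morphisms,'' \emph{Colloq. Math.}, vol.~84/85, 2000.

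\bibitem{QuasSoo} A.~Quas and T.~Soo, ``A monotone Sinai theorem,'' \emph{Ann. Probab.}, vol.~44, 2016, arXiv:1311.6070.

\bibitem{Thorisson} H.~Thorisson, ``Transforming random elements and shifting random fields,'' \emph{Ann. Probab.}, vol.~24, 1996.

\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{HanHoshi} T.~S. Han and M.~Hoshi, ``Interval algorithm for random number generation,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{Townsend} J.~Townsend, T.~Bird, and D.~Barber, ``Practical lossless compression with latent variables using bits back coding,'' in \emph{Proc. ICLR}, 2019.

\bibitem{Cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{Gray} R.~M. Gray, \emph{Entropy and Information Theory}, 2nd ed., Springer, 2011.

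\bibitem{Shields} P.~C. Shields, \emph{The Ergodic Theory of Discrete Sample Paths}, American Mathematical Society, 1996.

\end{thebibliography}

\end{document}
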